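# Instance-Averaging on Convex Concepts: A Boundary Bound on Storage under Bounded Densities

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

This paper asks how much storage an instance-averaging learner needs. Such a learner saves each misclassified instance as a prototype and averages every other instance into its nearest prototype. Kibler and Aha (1988) observed that its storage grows with the length of the concept boundary, but they found no condition under which it even converges. We prove a bound of the observed form for convex concepts.

Let $n$ noise-free instances be drawn independently from convex bodies in $\mathbb R^d$, $d\ge2$, with a density bounded above and below. Then Bradshaw's averaging algorithm, unmodified and in one pass, stores $O(Ln^{1-1/d})$ prototypes with high probability, where $L$ is the total boundary area. When two concepts share a face, its expected number of mistakes is at most a constant multiple of that of the nearest neighbor rule that saves everything. With a fixed threshold, the result extends to concepts whose convex disjuncts are separated by at least the threshold. The main step runs the algorithm backwards and compares volumes, which shows that large groups of prototypes rarely crowd together. We do not treat non-convex disjuncts or prove a matching lower bound.

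## 1 Introduction

An instance-based learner describes concepts by labeled points, or *prototypes*, and gives a new instance the label of the nearest one. Kibler and Aha (1988) compared two ways of keeping this description small. The *growth* algorithm saves only misclassified instances; it is a single pass of Hart's (1968) condensed rule. The *averaging* algorithms of Sebestyen (1962) and Bradshaw (1987) also move prototypes toward the instances that they classify correctly.

In Kibler and Aha's experiments the two methods used about the same storage, which increased linearly with boundary length. Their analysis covered only instance-saving. For averaging they considered convexity as a sufficient condition, and rejected it because of an example with two triangles presented in sorted order.

Later mistake bounds rely on stored instances staying where they are. A stored instance then protects a neighborhood from further mistakes, and one counts neighborhoods (Kulkarni & Posner, 1995; Dasgupta & So, 2023, 2024). Prototypes are also stationary in the analyses of Aha, Kibler, and Albert (1991), Christiansen (2013), Györfi and Weiss (2021), and Kerem and Weiss (2022).

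Convergence results for moving prototypes usually fix their number (MacQueen, 1967; Baras & LaVigna, 1990; Dasgupta, Mahajan, & So, 2022). Chang, Lin, and Lu (2006) allow a growing set of averaged prototypes, but their algorithms repeatedly process the whole training set. We know of no published bound in terms of the boundary for one-pass averaging.

The difficulty is that averaging undoes earlier corrections. A prototype created at the boundary can be pulled into the interior, after which the same mistake can be made again. One must show that the interior does not fill with such prototypes. We show this for convex concepts and independent instances whose density is bounded above and below.

Section 2 specifies the algorithms and assumptions. Section 3 proves the storage bound. Section 4 compares averaging with saving, under both random and adversarial presentation.

## 2 A Family of Instance-Averaging Algorithms

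Each prototype has a position, a label, and a positive integer weight. Figure 1 gives the algorithm with threshold $\tau\in(0,\infty]$. Distances are Euclidean, and ties are broken lexicographically by position.

```
1    P ← empty set
2    FOR each training instance x:
     2.1  Let p be the prototype nearest to x, and w its weight
     2.2  IF p exists, has the label of x, and |x − p| < τ
          2.3  THEN p ← p + (x − p)/(w + 1),  w ← w + 1     (averaging step)
          2.4  ELSE add x to P with weight 1                (birth)
```

Figure 1: Instance-averaging with threshold $\tau$.

The choice $\tau=\infty$ gives Bradshaw's *disjunctive spanning* algorithm. A finite $\tau$ is Sebestyen's fixed threshold. Taking $\tau=\infty$ and doing nothing in line 2.3 gives the growth algorithm. The *proximity* algorithm saves every instance.

We make two assumptions, in dimension $d\ge2$.

- **(A1)** The instance space $\Omega$ is the disjoint union of the interiors of finitely many convex bodies, called *pieces*. Each piece has one label. Distinct pieces with the same label are at distance at least $\tau$.
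- **(A2)** The instances $x_1,x_2,\dots$ are independent. Their common law $\mu$ is concentrated on $\Omega$ and has a density $f$ with $0<a\le f\le b$ there.

For $\tau=\infty$, (A1) says that each concept is a single convex body. Let $L$ be the sum of the surface areas of the pieces, including any outer boundary, and let $|\cdot|$ denote volume when applied to a set.

Write $P_t$ for the prototype set after $t$ instances and $M_t$ for its size. Every mistake causes a birth, so $M_t$ also bounds the number of mistakes. By (A1) and induction, each prototype is the mean of instances from one piece and lies in the interior of that piece.

## 3 Convergence of Instance-Averaging Algorithms

**Theorem 1.** *Assume (A1) and (A2). There is a constant $C$, depending only on $d$ and $b/a$, such that for all $n\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$M_n\le C\left[\Big(L+\frac{|\Omega|}{\tau}\Big)(bn)^{1-1/d}+\ln\frac4\delta\right].$$

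The proof controls how closely prototypes crowd together. Averaging can shrink the distance between two prototypes of weight $w$ by a factor of order $1/w$, with each contributing $w^{-1/2}$. A packing argument at that rate is too weak. We will show that in a large group only a prototype's own motion matters, except on steps that we call grazing (Lemma 3). Grazing steps imply near ties between prototypes (Lemma 2), and near ties are rare because the algorithm can be reversed (Lemma 1).

We begin with notation. The *depth* of a point $x$ in a piece $K$ is
$$D(x)=\min\{\tau,\operatorname{dist}(x,\partial K)\}.$$
It is concave and 1-Lipschitz on $K$. When $x$ causes a birth, every existing prototype is at distance at least $D(x)$ from $x$.

Fix $n$, a number $z>0$, and an exponent $\beta\in(1,2]$ to be chosen later. Put
$$h=(bn)^{-1/d},\qquad u(x)=1+\frac{D(x)}h,\qquad Q=bn\int_\Omega u(x)^{-\beta}\,dx .$$
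An inner parallel body of $K$ has surface area at most that of $K$. Integrating over these bodies gives
$$Q\le\Big(\frac{L}{\beta-1}+\frac{|\Omega|}{\tau}\Big)(bn)^{1-1/d}.\tag{1}$$
For the final prototypes $(p_j,w_j)$, write $u_j=u(p_j)$ and
$$M=M_n,\qquad X=\sum_j\ln w_j,\qquad Y=\sum_j\ln u_j .$$

We use the constants
$$\theta=\frac1{2d+2},\qquad \kappa=\frac\theta4,\qquad \sigma=\frac12-\kappa,\qquad q=2^{-d}\frac ab .$$
The letter $C$ denotes a quantity depending only on $d$ and $b/a$, which may change from line to line.

For a prototype of current weight $w$, put $\eta=1/(w+1)$ and $\gamma=\ln(1+1/w)$. Then
$$\eta\le\gamma\le 1/w\le2\eta,\qquad e^{-\gamma}=1-\eta .$$
The values of $\gamma$ over all averaging steps sum to $X$.

When prototype $i$ is under discussion, define the affine functions
$$g_j(x)=|x-p_j|^2-|x-p_i|^2\qquad(j\ne i).$$
Its Voronoi cell is $V_i=\{x: g_j(x)\ge0\text{ for all }j\ne i\}$. Suppose $x\in V_i$ is averaged into $p_i$. Let $\rho$ and $\rho'$ be the distances from $p_i$ to $p_j$ before and after the step, and set $v=g_j(x)/\rho^2\ge0$ and $\xi=|x-p_i|/\rho$. Expanding the square gives
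$$(\rho'/\rho)^2=1-\eta+\eta v+\eta^2\xi^2=e^{-\gamma}(1+\zeta),\qquad \zeta=\frac{v+\eta\xi^2}{w}.\tag{2}$$
In particular, prototypes never coincide.

Finally, if $\chi_t\in[0,1]$ is determined by $x_1,\dots,x_t$, then with probability at least $1-e^{-z}$,
$$\sum_{t\le n}\chi_t\le2\sum_{t\le n}\mathbb E[\chi_t\mid x_1,\dots,x_{t-1}]+z.\tag{3}$$
This follows from $e^\chi\le1+2\chi$ and Markov's inequality.

**Near ties.** For a prototype with $w_i\ge2$, let
$$V_i^-=\Big\{x:\frac{w_i}{w_i-1}|x-p_i|\le|x-p_j|\ \text{ for all }j\ne i\Big\}.$$
For $w_i=1$, let $V_i^-$ be empty. We call the points of $N_i=V_i\setminus V_i^-$ *near ties*. For a nonempty prototype set $P$, their total probability is
$$B(P)=\sum_i\mu(N_i)=1-\sum_i\mu(V_i^-).$$

An instance that has just been averaged into $p_i$ must lie in $V_i^-$. A state with many near ties therefore has few possible predecessors, and the next lemma turns this into a probability bound. Counting reversed histories is familiar from entropy compression (Moser, 2009) and from fluctuation theorems (Crooks, 1999).

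**Lemma 1.** *With probability at least $1-e^{-z}$,*
$$\sum_{t=1}^nB(P_t)\le 2Q+(d+2)X+\beta Y+M+z .$$

**Proof:** Positions determine labels, so a state is a finite set of weighted points. Define a measure $\nu$ on states by
$$\int\Psi\,d\nu=\sum_{m\ge0}\frac1{m!}\sum_{w_1,\dots,w_m\ge1}\int_{\Omega^m}\Psi\big(\{(p_i,w_i)\}_{i\le m}\big)\,dp_1\cdots dp_m .$$
Let $P^x$ be the result of presenting $x$ in state $P$. Set $c(P,x)=1/(bn)$ for a birth, and $c(P,x)=((w-1)/w)^d$ for an averaging step that produces weight $w$. Put
$$Z(P)=\sum_i\mu(V_i^-)+\frac{\#P}{n}.$$
We claim that every measurable $\Psi\ge0$ satisfies
$$\iint c(P,x)\,\Psi(P^x)\,\mu(dx)\,\nu(dP)\le\int Z\,\Psi\,d\nu.\tag{4}$$

There are two kinds of step to consider.

1. *Births.* Since $f\le b$, these contribute at most
$$\frac1n\int\!\!\int_\Omega\Psi(P\cup\{(x,1)\})\,dx\,\nu(dP)=\frac1n\int\#\{i:w_i=1\}\,\Psi\,d\nu .$$

2. *Averaging steps.* Fix $m$, the index $i$ of the updated prototype, all weights, the other positions, and $x$. If $w$ is the new weight, the map $p_i\mapsto p_i'=p_i+(x-p_i)/w$ is injective with Jacobian $c(P,x)$. The new position lies in $\Omega$, and $|x-p_i|=\frac w{w-1}|x-p_i'|$. As $p_i$ was nearest to $x$, the point $x$ belongs to the set $V_i^-$ of the new state. After changing variables and summing, these steps contribute at most $\int\sum_i\mu(V_i^-)\,\Psi\,d\nu$.

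This proves (4). Since $Z$ is positive on nonempty states, we can define
$$W_t=\prod_{s=1}^t\frac{c(P_{s-1},x_s)}{Z(P_s)} .$$
Then $\mathbb E[W_t\Psi(P_t)]\le\int\Psi\,d\nu$ for all $\Psi\ge0$. For $t=0$ this holds because $\nu$ gives the empty state mass one. The induction step is (4) applied to $\Psi/Z$, taken to be zero on the empty state.

Now choose $\Psi(P)=\prod_j bn\,u(p_j)^{-\beta}w_j^{-2}$. Its integral is $\exp(\pi^2Q/6)\le e^{2Q}$. The factors $c$ belonging to prototype $j$ multiply to $(bn)^{-1}w_j^{-d}$. By Markov's inequality, with probability at least $1-e^{-z}$,
$$\ln\big(W_n\Psi(P_n)\big)=-\sum_{t=1}^n\ln Z(P_t)-(d+2)X-\beta Y\le2Q+z .$$
The lemma follows because $-\ln Z(P_t)\ge1-Z(P_t)\ge B(P_t)-M/n$. ∎

**Grazing steps.** Fix a power of two $\lambda_0$, depending only on $d$, so large that
$$\lambda^\theta\ge4\quad\text{and}\quad\frac{\lambda-2}{2(2\lambda)^\theta}-2\ge2\sqrt\lambda\qquad\text{for all }\lambda\ge\lambda_0.\tag{5}$$
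Consider prototype $i$ in piece $K$. For $r\in2^{\mathbb Z}$, let $J_r$ be the set of prototypes $j$ in $K$ with $r\le|p_j-p_i|<2r$. For $x\in V_i\cap K$, put $\lambda_r=|x-p_i|/r$. We call $x$ *$r$-grazing* if
$$\lambda_0\le\lambda_r\le1/\eta\quad\text{and}\quad g_j(x)\le\lambda_r^\theta r^2\ \text{ for some }j\in J_r .$$
Such an instance is far from $p_i$ but pulls it almost parallel to its bisector with a close neighbor. Let $S(x)$ be the sum of $\lambda_r^\theta$ over all $r$ for which $x$ is $r$-grazing.

**Lemma 2.** *In every state and for every prototype $i$, we have $\eta S\le C$ and*
$$\eta\int_{V_i\cap K}S\,d\mu\le C\mu(N_i).$$

**Proof:** Summing a geometric series gives $S\le C\eta^{-\theta}$, which proves the first claim.

For the second, place $p_i$ at the origin and let $g=\min_{j\ne i}g_j$, with the minimum over prototypes of all pieces. The function $g$ is concave, and $V_i=\{g\ge0\}$. Moreover,
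$$y\ne0\ \text{ and }\ 0\le g(y)\le\eta|y|^2\quad\Longrightarrow\quad y\in N_i.\tag{6}$$
This is immediate for $w=1$. For $w\ge2$ it follows from $1+\eta<(w/(w-1))^2$.

Fix $r$ with $J_r$ nonempty, and take $r$ as the unit of length. Fix a power of two $\lambda\in[\lambda_0,1/\eta]$ and put $T=(2\lambda)^\theta$. Let $G$ be the set of $r$-grazing points with $\lambda\le|x|<2\lambda$.

For $j\in J_r$, let $K_j$ be the set of points of $K$ for which $p_j$ is a nearest member of $J_r$. These sets are closed and convex, cover $K$, and overlap in null sets. Also $p_j\in K_j$, and $g_j\le T$ on $G\cap K_j$.

Consider a ray $y(s)=p_j+s\omega$, with $|\omega|=1$, that meets $G\cap K_j$. With $\rho=|p_j|\in[1,2)$, we have $g(p_j)=g_j(p_j)=-\rho^2$. Let $s_0>0$ be the first zero of $g$ on the ray, and let $s_1$ be the supremum of those $s$ with $y(s)\in G\cap K_j$. The segment $y([s_0,s_1])$ lies in $V_i\cap K_j$ and contains every point of $G\cap K_j$ on the ray.

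The affine function $g_j(y(s))$ equals $-\rho^2$ at $0$, is nonnegative at $s_0$, and is at most $T$ at $s_1$. Hence $s_1/s_0\le1+T\le2T$. Since $\lambda-2\le s_1\le2\lambda+2$, condition (5) gives
$$2\sqrt\lambda\le|y(s)|\le4\lambda\qquad(s_0\le s\le s_1).$$
By concavity, $g(y(s))\le4(s-s_0)/s_0$ for $s\ge s_0$. So (6) shows that $y(s)\in N_i$ whenever
$$s_0\le s\le\min\{s_1,(1+\eta\lambda)s_0\}.$$
Under the measure $s^{d-1}ds$, this interval carries at least the fraction $\eta\lambda(2T)^{-d}$ of $[s_0,s_1]$. Here we used $\eta\lambda\le1$.

Integrating over $\omega$ and summing over $j$ gives
$$\eta\lambda\,|G|\le(2T)^d\,\big|N_i\cap K\cap\{1\le|y|\le4\lambda\}\big| .$$
On $G$ we have $\lambda_r^\theta\le T$, and $T^{d+1}=(2\lambda)^{1/2}$. Restoring the unit of length and using $a\le f\le b$, we obtain
$$\eta\int_G\lambda_r^\theta\,d\mu\le C\lambda^{-1/2}\,\mu\big(N_i\cap\{r\le|y|\le4\lambda r\}\big).$$
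Sum this over $\lambda$ and $r$. A point $y\in N_i$ receives total coefficient at most
$$C\sum_{r\le|y|}\ \sum_{\lambda\ge|y|/(4r)}\lambda^{-1/2}\le C\sum_{r\le|y|}(r/|y|)^{1/2}\le C,$$
where the sums run over powers of two. ∎

**Crowding.** Let $A\ge32$ and an integer $k\ge1$ be parameters. Write $H_m=\sum_{l=1}^m 1/l$. For prototype $j$, let $n_j(s)$ count the other prototypes of its piece at distance at most $s$. Let $\rho_j^{(l)}$ be the distance to the $l$th nearest of them, or infinity if there are fewer than $l$. With $\ell_j=D(p_j)/(Aw_j^\sigma)$, define
$$\phi_j=\sum_{l=1}^k\frac1{lH_k}\ln^+\frac{\ell_j}{\rho_j^{(l)}}=\frac1{H_k}\int_0^{\ell_j}H_{\min\{n_j(s),k\}}\,\frac{ds}s,\qquad \Phi=\sum_j\phi_j .$$
The harmonic weights make the motion of any single neighbor count for little when $k$ is large.

Call an averaging step *central* if $p_i+2(x-p_i)\in V_i$. Since $g_j$ is affine and $g_j(p_i)=\rho^2$, a central step has $v\ge1/2$ in (2) for every $j$.

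**Lemma 3.** *For every $\epsilon\in(0,1]$ there are $A$ and $k$, depending only on $d$ and $\epsilon$, with the following properties. A birth leaves $\Phi$ unchanged. An averaging step with instance $x$ increases $\Phi$ by at most*
$$\gamma\big(\kappa\,\mathbf 1\{\text{the step is not central}\}+\epsilon+\epsilon S(x)\big).$$

**Proof:** There are three effects to consider.

*1. A birth at $x$.* Every old prototype is at distance at least $D(x)$, so the new term of $\Phi$ is zero. For an old prototype $j$ in the same piece,
$$D(p_j)\le D(x)+|p_j-x|\le2|p_j-x|.$$
Thus $|p_j-x|\ge\ell_j$, and $\phi_j$ does not change.

*2. The effect of averaging on the moving prototype $i$.* Fix a neighbor $j\in J_r$ and use the notation of (2). Put
$$\alpha=Aw^\sigma,\qquad E=\frac{2(\lambda_0^\theta+S(x))}A .$$
We first show that
$$\frac{2\xi}\alpha\le\frac v2+\frac{\eta\xi^2}4+E.\tag{7}$$
If $\eta\xi\ge8/\alpha$, the middle term suffices. Otherwise $\xi<w^{1-\sigma}/2$, and so
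$$\xi\le\lambda_r\le2\xi\le w^{1-\sigma}\le1/\eta .$$
Since $(1-\sigma)(1-\theta)\le\sigma$, we get $\lambda_r^{1-\theta}\le w^\sigma$, and hence $2\xi/\alpha\le2\lambda_r^\theta/A$. This is at most $E$ if $\lambda_r<\lambda_0$ or if $x$ is $r$-grazing. In the remaining case $g_j(x)>\lambda_r^\theta r^2$, so $v\ge\lambda_r^\theta/4$ and the first term suffices. This proves (7).

From (7) and $\eta\le1/w$ we obtain
$$(1+\eta\xi/\alpha)^2\le1+\zeta/2+E/w\le(1+\zeta/2)\,e^{2\gamma E}.\tag{8}$$

Let $\bar D=\max\{D(p_i),\alpha\rho\}$, so that $\ln^+(\ell_i/\rho)=\ln(\bar D/(\alpha\rho))$. The prototype moves a distance $\eta\xi\rho$, so its new depth is at most $\bar D(1+\eta\xi/\alpha)$. The factor $w^\sigma$ is multiplied by $e^{\sigma\gamma}$. By (2) and (8), the new value $\ell_i'$ satisfies
$$\ln\frac{\ell_i'}{\rho'}-\ln^+\frac{\ell_i}{\rho}\le\kappa\gamma+\frac12\ln\frac{1+\zeta/2}{1+\zeta}+\gamma E .$$
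The middle term is never positive. On a central step $\zeta\ge1/(2w)$, so that term is at most $-1/(8w+4)\le-\kappa\gamma$.

Thus $\ln^+(\ell_i/\rho)$ increases by at most
$$\gamma\big(\kappa\mathbf 1\{\text{not central}\}+E\big),$$
a nonnegative amount that does not depend on $j$. The same bound holds for the $l$th largest of these logarithms, for every $l$. It therefore holds for their convex combination $\phi_i$.

*3. The effect of averaging on the other prototypes.* The term $\phi_j$ can increase only if $j$ is in the same piece as $i$ and $\rho'<\rho$. By (2), $\rho'\ge\rho/\sqrt2$. The count $n_j(s)$ rises by one for $s\in[\rho',\rho)$ and is otherwise unchanged. For $j\in J_r$, the integral formula bounds the increase of $\phi_j$ by
$$\frac{\ln(\rho/\rho')}{H_k\,(1+n_j(r/2))}.$$
Partition the ball of radius $2r$ about $p_i$ into $C$ sets of diameter at most $r/2$. The members of $J_r$ in one such set contribute at most one to the following sum, so
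$$\sum_{j\in J_r}\frac1{1+n_j(r/2)}\le C .$$

We have $\ln(\rho/\rho')\le\gamma/2$ by (2), and $\rho'\ge\rho(1-\eta\xi)$ by the triangle inequality. Together these give $\ln(\rho/\rho')\le2\gamma\min\{1,\lambda_r\}$. All scales with $\lambda_r<\lambda_0$ therefore contribute at most $C\gamma/H_k$ in total.

Now suppose $\lambda_r\ge\lambda_0$ and $\rho'<\rho$ for some $j\in J_r$. Then (2) forces $v+\eta\xi^2<1$. Hence $g_j(x)<4r^2\le\lambda_r^\theta r^2$. Also $\eta\lambda_r^2<4$, which gives $\lambda_r\le1/\eta$. So $x$ is $r$-grazing, and there are at most $S(x)$ such scales.

The other prototypes thus contribute at most $C\gamma(1+S(x))/H_k$, where $C$ depends only on $d$. Taking $A$ and $k$ large completes the proof. ∎

From now on $A$ and $k$ are those of Lemma 3, and $\phi_j$ and $\Phi$ refer to the final state.

**Lemma 4.** *There is a constant $C_0$, depending only on $d$ and $b/a$, such that with probability at least $1-3e^{-z}$,*
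$$\sigma X+\Phi\le\frac{1-\kappa q}2X+C_0\epsilon(X+Y)+C_0(M+Q+z).$$

**Proof:** Let $\gamma_t$ and $S_t$ be the values of $\gamma$ and $S$ at step $t$, and let $I_t$ indicate a central step. Set all three to zero at births.

Up to a null set, the instances that would be averaged into $p_i$ form the convex set
$$V_i\cap K\cap\{|x-p_i|<\tau\},$$
which contains $p_i$. Shrinking this set by one half about $p_i$ gives a subset of instances that make central steps. So, given the past and given that $p_i$ is updated, the step is central with probability at least $q$. Under the same conditioning,
$$\mathbb E\,e^{\gamma_t(q/2-I_t)}\le e^{q\gamma/2}(1-q\eta)\le1 .$$
By Markov's inequality, $\sum_t\gamma_tI_t\ge qX/2-z$ with probability at least $1-e^{-z}$.

By Lemma 2, $\gamma_tS_t\le C$, and for $t\ge2$ its conditional mean is at most $CB(P_{t-1})$. By (3), with probability at least $1-e^{-z}$,
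$$\sum_t\gamma_tS_t\le C\sum_{t=1}^nB(P_t)+Cz .$$
Summing Lemma 3 over the run now gives
$$\Phi\le\kappa(1-q/2)X+\epsilon X+C\epsilon\sum_{t=1}^nB(P_t)+Cz .$$
Apply Lemma 1, using $\beta\le2$, $\epsilon\le1$, and $\sigma+\kappa=1/2$. ∎

The last lemma expresses two constraints. Prototypes near the boundary have few instances to share, and prototypes that are not crowded take up room.

**Lemma 5.** *There is a constant $C_1\ge1$, depending only on $d$, $A$, and $k$, such that with probability at least $1-e^{-z}$ both of the sums*
$$\sum_jw_ju_j^{-\beta}\qquad\text{and}\qquad\sum_ju_j^{d-\beta}w_j^{-d\sigma}e^{-d\phi_j}$$
*are at most $C_1(Q+z)$.*

**Proof:** The function $u^{-\beta}$ is convex on each piece, and $p_j$ is the mean of its own $w_j$ instances. By Jensen's inequality and (3), with probability at least $1-e^{-z}$,
$$\sum_jw_ju_j^{-\beta}\le\sum_{t\le n}u(x_t)^{-\beta}\le2Q+z .$$

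Put $R_j=\ell_je^{-\phi_j}$. Since $\phi_j\ge\ln^+(\ell_j/\rho_j^{(k)})$, we have $R_j\le\min\{\ell_j,\rho_j^{(k)}\}$. The open ball of radius $R_j/2$ about $p_j$ lies in the piece of $p_j$, and $u\le2u_j$ on it. No point lies in $k+1$ of these balls, since the center of the largest would then have $k$ neighbors at distance less than its own $R_j$. Integrating $u^{-\beta}$ over the balls gives
$$\sum_j(R_j/h)^du_j^{-\beta}\le CkQ .$$
If $u_j\ge2$, then $R_j/h\ge u_jw_j^{-\sigma}e^{-\phi_j}/(2A)$, which bounds these terms of the second sum. A term with $u_j<2$ is at most $2^dw_ju_j^{-\beta}$, so the first sum bounds the rest. ∎

**Proof of Theorem 1:** Consider
$$\Gamma=d\beta\Big(\frac{1-\kappa q}2+C_0\epsilon\Big)+dC_0\epsilon-(d-\beta).$$
At $\beta=1$ and $\epsilon=0$ its value is $1-d/2-d\kappa q/2$. This is negative for every $d\ge2$; in the plane it is the central steps that make it so. We may therefore fix $\beta\in(1,2]$ and $\epsilon\in(0,1]$ with $\Gamma\le0$. These choices, and hence $A$, $k$, and $C_1$, depend only on $d$ and $b/a$.

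Take $z=\ln(4/\delta)$, so that Lemmas 4 and 5 both hold with confidence $1-\delta$. Put
$$\Lambda=\ln\frac M{C_1(Q+z)} .$$
By (1), it is enough to bound $\Lambda$ by a constant. We may assume $\Lambda\ge0$, so that $Q+z\le M$. The inequality of arithmetic and geometric means, applied to the two sums of Lemma 5, gives
$$X-\beta Y\le-M\Lambda,\qquad (d-\beta)Y-d(\sigma X+\Phi)\le-M\Lambda .$$
The first implies $X\le\beta Y$. Substituting this and Lemma 4 into the second,
$$M\Lambda\le\Gamma Y+dC_0(M+Q+z)\le2dC_0M .$$
Hence $\Lambda\le2dC_0$. ∎

Under (A1) and (A2), the theorem has several consequences.

- Integrating the tail bound gives $\mathbb EM_n=O(n^{1-1/d})$. Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma gives $M_n=O(n^{1-1/d})$ almost surely.
- If training stops at a uniformly random time in $\{0,\dots,n-1\}$, the expected error of the classifier is at most $\mathbb EM_n/n=O(n^{-1/d})$.
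- For a uniformly sampled unit square divided into convex concepts, disjunctive spanning with this stopping rule reaches expected error $\varepsilon$ from $O(L^2/\varepsilon^2)$ instances. It uses $O(L^2/\varepsilon)$ prototypes in expectation.
- Kibler and Aha's two triangles are learned when the instances are drawn independently and uniformly. So is their band crossing a square, with any fixed threshold no larger than the width of the band.
- The constant does not depend on the number, shape, or thinness of the pieces. These enter only through $L$.

## 4 Comparison with Instance-Saving Algorithms

The growth algorithm obeys the same upper bound for a simpler reason. Its prototypes have weight one and never move, so $\Phi=0$, and the argument of Lemma 5 bounds $M$ directly. Theorem 1 shows that this bound survives averaging. We next compare averaging with the algorithm that saves every instance.

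**Theorem 2.** *Assume (A1) and (A2), and suppose two pieces with different labels meet in a set of dimension $d-1$. Then the averaging algorithm's expected number of mistakes on the first $n$ instances is at most a constant times that of the proximity algorithm. The constant may depend on the pieces, $\mu$, and $\tau$, but not on $n$.*

**Proof:** The first instance counts as a mistake for both algorithms. By Theorem 1, it suffices to show that after $t$ instances the proximity algorithm errs with probability at least $ct^{-1/d}$, for some $c>0$ and all large $t$.

There is a ball that a hyperplane divides into halves lying in the two pieces. Put $s=t^{-1/d}$. With probability of order $s$, the test instance $x$ lies in the concentric ball of half the radius and within $s$ of the hyperplane. The ball of radius $3s$ about $x$ then contains a ball of radius $s$ in the opposite piece.

A mistake occurs if the larger of these two balls contains exactly one training instance and that instance lies in the smaller. If $\omega_d$ is the volume of the unit ball, this event has probability at least
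$$a\omega_d\big(1-3^db\omega_d/t\big)^{t-1},$$
which is bounded away from zero for large $t$. ∎

When an adversary chooses the instances, the two storage-reducing methods behave very differently. The following construction shows the accumulation of prototypes that Section 3 has to control.

**Theorem 3.** *For each $d\ge2$ there are two box-shaped concepts at distance one on which the growth algorithm stores a bounded number of instances for every training sequence. For every $m\ge1$, some sequence of $O(m^{d+2})$ instances makes disjunctive spanning store more than $m^d$ prototypes.*

**Proof:** Take the positive box $[0,1]^{d-1}\times[-1,d+2]$ and the negative box $[0,1]^{d-1}\times[d+3,d+4]$. Call the last coordinate the height. Instances stored by the growth algorithm are at mutual distance at least one, so their number is bounded.

For disjunctive spanning, first present the negative instance $(0,\dots,0,d+3)$. We then fill the sites $\{1/m,2/m,\dots,1\}^d$ with positive prototypes, in order of increasing height. Each site is filled in three stages.

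1. Present the point at height $d+2$ directly above the site. It is within $\sqrt d$ of the negative prototype and at least $d+1$ from every positive one, so a prototype $p$ is born.
2. Repeatedly present the midpoint of $p$ and the site. No occupied site is higher than this site, so $p$ is strictly nearest. Each step multiplies the remaining distance by $1-\eta/2$. After $O(m^2)$ steps that distance is at most $1/(4m)$.
3. Now $p$ is strictly nearest to every point at most $1/(4m)$ directly below it. One step can therefore lower $p$ by any amount up to $\eta/(4m)$. Since $\sum_{l=w+1}^{4w}1/l\ge1$, we can place $p$ exactly on the site by the time its weight has quadrupled.

Each of the $m^d$ sites takes $O(m^2)$ instances. ∎

## 5 Conclusions

Convexity is sufficient for instance-averaging when the instances are independent and their density is bounded above and below. Storage and mistakes are then at most a constant times $Ln^{1-1/d}$. This is the bound that holds for the growth algorithm, and for concepts sharing a face, saving every instance does not improve its order in mistakes. A fixed threshold gives the same rate for convex disjuncts separated by at least that threshold.

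Several questions remain. We have not proved a matching lower bound for averaging, and our error bound is an average over stopping times. Noise and Kibler and Aha's adaptive thresholds are not covered. For a non-convex disjunct, a prototype can be averaged into the wrong concept and cause births far from the boundary. Extending Theorem 1 to that case would require control of these misplaced prototypes.
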